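# SHARP BOUNDS ON THE COST OF BUILDING THE MARKOV CHAIN LOCALLY IN THE INCREMENTAL SUBGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Markov incremental subgradient method of Johansson, Rabi, and Johansson, the iterate follows a Markov chain that the nodes of a network set up from local information. The error bound is proportional to $K$, the largest second moment of a recurrence time. We ask how much is lost by setting up the chain locally. Suppose that every node knows the number of nodes $N$, sees the network up to distance $r$, and has unlimited computing power. On connected networks of maximum degree at most $\Delta$, the smallest achievable worst-case ratio between the resulting $K$ and that of the best symmetric chain is $\min\{\Delta,\,1+N/r^2\}$, up to absolute constants. The same law, attained by the same chain, holds for the maximum hitting time and the relaxation time. It also holds for the true worst-case long-run average error at the starting node, provided that the subgradient bound is imposed on average over the nodes.

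**Key words.** subgradient optimization, distributed optimization, Markov chain, local algorithms, hitting time

**AMS subject classifications.** 90C25, 60J10, 68W15

## 1. Introduction

Let $N$ nodes, linked by a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, cooperate to solve

$$\text{minimize}\ \ f(x)=\sum_{v\in\mathcal V}f_v(x)\quad\text{subject to}\ \ x\in\mathcal X, \tag{1.1}$$

where $\mathcal X\subseteq\mathbb R^n$ is convex and the convex function $f_v:\mathbb R^n\to\mathbb R$ belongs to node $v$. Write $f^*$ for the optimal value. Building on Nedić and Bertsekas [15], Johansson, Rabi, and Johansson [11] introduced the *Markov incremental subgradient method* (MISM),

$$x_{l+1}=\mathcal P_{\mathcal X}\{x_l-\alpha g_{w_l}(x_l)\}. \tag{1.2}$$

Here $\mathcal P_{\mathcal X}$ is Euclidean projection, $g_v$ is a subgradient of $f_v$, and $w_l$ is a Markov chain on $\mathcal G$ with uniform stationary distribution. For subgradients bounded by $C$, they prove that $\liminf_l f(x_l)\le f^*+\alpha C^2K/2$ almost surely, where $K$ is the largest second moment of a recurrence time. Their bound on the number of iterations needed for a given accuracy is also proportional to $K$.

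Much of the appeal of MISM is that the chain can be set up locally. The choice in [11] is the Metropolis chain, which crosses an edge $uv$ with probability

$$p^{M}_{uv}=1/\max\{d_u,d_v\}, \tag{1.3}$$

where $d_v$ is the degree of $v$. This raises a question. *How much larger is $K$ than it would be if the chain were designed centrally, and how does the loss decrease when the nodes can see farther?*

We determine the order of this loss at every radius. If the nodes know $N$ and see up to distance $r$, and the degrees are at most $\Delta$, then the smallest achievable worst-case loss against the best symmetric chain is, up to absolute constants,

$$\Lambda=\min\left\{\Delta,\ 1+\frac{N}{r^2}\right\}. \tag{1.4}$$

So looking beyond one's neighbors does not improve the worst-case order until $r$ reaches $\sqrt{N/\Delta}$, while radius $\sqrt N$ gives a bounded loss on every connected graph, whatever its diameter. The result concerns information only, and we place no limit on local computation. We also show that $K$ is the true order of the worst-case long-run average error at the starting node when $C$ bounds the *average* of the nodes' Lipschitz constants. For that class of problems, (1.4) therefore describes the accuracy of the method itself.

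Later analyses of (1.2) and its relatives [7, 8, 18] take the chain as given and bound the error through its mixing or hitting times. Work on local transition rules [6, 10, 16] has aimed at the best bound as a function of $N$ alone. For example, the Metropolis chain has hitting times $O(N^2)$ [16], and the path shows that this order cannot be improved. Such bounds do not compare a rule with the best chain on the *same* graph.

That comparison appears in the study of fastest mixing chains [3, 17, 19]. There it is known that degree-based chains are within a factor $O(\Delta)$ of the optimal spectral gap, and can be a factor of order $N$ away from it. Optimal weights can be approached by distributed iterations [4], but these carry information across the whole network. Olesker-Taylor and Zanetti [17] list the distributed construction of a fast chain as an open direction. We know of no published result that determines the loss as a function of the radius.

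The main difficulty is that a node cannot tell which of its edges will matter to the part of the network that it does not see. We overcome this by showing that every graph has one set of weights that serves all slowly varying functions at once (Lemma 3). The proof draws on several known ideas:

- the dual description of optimal chains by vector embeddings [19];
- covering by balls in random order [5], and the resulting partitions of unity [13];
- Gromov's good balls (see [9]), which suggested tying the mass of a ball to a power of its radius;
- averaging locally optimal solutions over random clusters [12].

Random covers at a single scale lose a factor $\log N$ in general. We avoid this by letting the radii shrink as the balls arrive.

Section 2 defines local rules and the quantities to be compared. Section 3 proves (1.4), Section 4 relates it to existing constructions, and Section 5 concludes.

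## 2. Algorithm and Local Rules

We work under two assumptions.

**ASSUMPTION 1.** *i) The functions $f_v$ are convex, $\mathcal X$ is closed and convex, and (1.1) has an optimizer $x^*$. ii) On $\mathcal X$, the subgradients of $f_v$ have norm at most $C_v$, where $\sum_vC_v\le NC$.*

*Remark:* The bound used in [11] is the case $C_v=C$. We return to that case in Section 4.

**ASSUMPTION 2.** *The graph $\mathcal G$ is connected and has node set $\{1,\dots,N\}$, with $N\ge3$. The transition matrix $P$ is irreducible and doubly stochastic, and $P_{uv}=0$ whenever $u\ne v$ are not adjacent.*

We call such a $P$ a *chain on $\mathcal G$*. Started at $i$, it splits into independent, identically distributed excursions from $i$. Let $R^i$ be the length of an excursion and $\nu^{ij}$ the number of its steps spent at $j$, so that $\nu^{ii}=1$. By [11, Lemmas 2 and 3],

$$\mathbb E\,\nu^{ij}=1,\qquad \mathbb E\,(R^i)^2=2N^2\Gamma_{ii}-N,\qquad \Gamma=(I-P+\mathbf 1\mathbf 1^T/N)^{-1}. \tag{2.1}$$

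These identities extend to periodic chains by continuity.

For $\phi\in\mathbb R^{\mathcal V}$ with mean $\bar\phi$ and for $a\in\{2,\infty\}$, put $[\phi]_a=\|\phi-\bar\phi\mathbf 1\|_a$. We measure a chain in four ways.

- $K(P)=\max_i\mathbb E(R^i)^2$ is the constant of [11].
- $t_{\rm hit}(P)=\max_{i,j}\mathbb E_iT_j$, where $T_j=\min\{l\ge0:w_l=j\}$.
- $t_{\rm rel}(P)$ is the least $S$ with $[\phi]_2^2\le S\,\phi^T(I-P)\phi$ for all $\phi$. For symmetric $P$, it is the inverse spectral gap $1/(1-\lambda_2)$.
- $\beta(P)$ is the least constant such that
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E f(\bar x_k)\le f^*+\alpha C^2\beta(P)$$
for all problems satisfying Assumption 1, all $\alpha>0$ and $x_0\in\mathcal X$, and all starting nodes $i$. As in [11], $\bar x_k$ is the iterate at the $k$th return to $i$.

### 2.1. Markov Chains from Local Information

Fix $N$ and an integer $r\ge1$. A *rule of radius $r$* assigns a chain to every connected graph on $\{1,\dots,N\}$, in such a way that row $v$ of the chain depends only on $v$ and on the adjacency lists of the nodes within distance $r$ of $v$. The Metropolis rule has radius 1.

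If $F$ is one of the four quantities above, $F^*(\mathcal G)$ denotes its infimum over the *symmetric* chains on $\mathcal G$. Section 4 explains this choice of benchmark.

Symmetric chains are conveniently described by edge weights. For a graph $\mathcal H$, let $\mathcal Q(\mathcal H)$ be the polytope of nonnegative edge weights $q$ whose sum at each node is at most 1. Define

$$\mathcal D_q(\phi)=\sum_{uv}q_{uv}(\phi(u)-\phi(v))^2,\qquad \mathcal D^*_{\mathcal H}(\phi)=\max_{q\in\mathcal Q(\mathcal H)}\mathcal D_q(\phi),$$

where each edge is counted once. A point $q\in\mathcal Q(\mathcal G)$ gives the off-diagonal entries of a symmetric stochastic matrix $Q$, and $\mathcal D_q(\phi)=\phi^T(I-Q)\phi$.

Let $S_a(q)$ be the least $S\le\infty$ with $[\phi]_a^2\le S\,\mathcal D_q(\phi)$ for all $\phi$, and let $S_a^*=\inf_qS_a(q)$. If $Q$ is irreducible, then $S_\infty(q)$ is the largest diagonal entry of the pseudoinverse $(I-Q)^+=\Gamma-\mathbf 1\mathbf 1^T/N$. Hence

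$$K(Q)=2N^2S_\infty(q)+N,\qquad t_{\rm rel}(Q)=S_2(q). \tag{2.2}$$

Throughout, $A\lesssim B$ means that $A\le cB$ for an absolute constant $c$.

## 3. Analysis of Local Rules

The main theorem rests on three lemmas.

### 3.1. Technical Preliminaries

We first identify $K$ with the actual error.

**LEMMA 1.** *Under Assumption 2, $K/(4N)\le t_{\rm hit}\le K/N$ and $K/18\le\beta\le2K$.*

*Proof.* Let $\mathbb E_\pi$ refer to a uniform starting node. For $i\neq j$, let $\varepsilon_{ij}$ be the probability that an excursion from $i$ visits $j$. We use three standard facts about irreducible chains ([1, Lemma 2.11 and Corollary 2.8] and [14, Lemma 10.2]):

$$\mathbb E_\pi T_j=N\Gamma_{jj}-1,\qquad \varepsilon_{ij}=\frac{N}{\mathbb E_iT_j+\mathbb E_jT_i},\qquad t_{\rm hit}\le2\max_j\mathbb E_\pi T_j .$$

By (2.1), $\max_j\mathbb E_\pi T_j=(K-N)/(2N)$. Since $K\ge N^2\ge2N$, the bounds on $t_{\rm hit}$ follow.

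Given that $\nu^{ij}>0$, this variable is geometric with parameter $\varepsilon_{ji}=\varepsilon_{ij}$. Thus $\mathbb E(\nu^{ij})^2=2/\varepsilon_{ij}-1$. Put $\varepsilon=\min_{i\ne j}\varepsilon_{ij}$ and $M=2/\varepsilon-1\ge1$. Minkowski's inequality applied to $R^i=\sum_j\nu^{ij}$, together with $1/\varepsilon\le2t_{\rm hit}/N$, gives

$$K\le N^2M\le4K. \tag{3.1}$$

The basic inequality for one incremental pass [15, Lemma 2.1], applied to the functions met during an excursion, reads

$$\|\bar x_{k+1}-x^*\|_2^2\le\|\bar x_k-x^*\|_2^2-2\alpha\sum_j\nu^{ij}\big(f_j(\bar x_k)-f_j(x^*)\big)+\alpha^2\Big(\sum_jC_j\nu^{ij}\Big)^2 .$$

The excursion is independent of $\bar x_k$. By (2.1), the first sum has expectation $\mathbb Ef(\bar x_k)-f^*$. By Minkowski's inequality, the last term has expectation at most $\alpha^2C^2N^2M$. Summing over $k$ yields $\beta\le N^2M/2\le2K$.

For the lower bound, take $n=\alpha=C=1$ and start at a node $i$ with $\varepsilon_{ij}=\varepsilon$ for some $j$. We use two problems, in which all unspecified functions are zero.

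First, let $\mathcal X=\mathbb R$, $f_i(x)=N|x|$, and $x_0=N/2$. Then $|x_l|=N/2$ for all $l$, so $\beta\ge N^2/2$.

Second, let $\mathcal X=[0,\infty)$, $f_i(x)=-Nx/4$, and $f_j(x)=3Nx/4$. An excursion that misses $j$ adds $N/4$ to the iterate, so $\mathbb E\bar x_{k+1}\ge(1-\varepsilon)(\mathbb E\bar x_k+N/4)$. Hence $\liminf_k\mathbb E\bar x_k\ge N(M-1)/8$. As $f(x)=Nx/2$, we get $\beta\ge N^2(M-1)/16$.

Together, these give $18\beta\ge N^2M\ge K$. $\square$

Next we construct a random partition of unity. Let $d$ be a pseudometric on a finite set $U$, with closed balls $B(v,\rho)$. Let $\mu$ be a probability vector on $U$ with positive entries, and let $L>0$. Give each $z\in U$ an independent arrival time $t_z$, uniform on $[0,1/\mu_z]$. These times are almost surely distinct. Put

$$\rho(t)=\frac{L}{\sqrt{1+t}},\qquad\rho_z=\rho(t_z),$$

and define

$$\chi_z(u)=\min\Big\{1,\Big(3-\frac{d(u,z)}{\rho_z}\Big)_+\Big\},\qquad\theta_z=\Big(\chi_z-\max_{t_y<t_z}\chi_y\Big)_+ , \tag{3.2}$$

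where an empty maximum is zero. Thus $\chi_z$ equals 1 on $B(z,2\rho_z)$ and vanishes outside $B(z,3\rho_z)$. We say that $z$ is *active at $v$* if $d(v,z)\le4\rho_z$ and every $y$ with $t_y<t_z$ has $d(v,y)>\rho_y$.

**LEMMA 2.** *There is an absolute constant $c_0$ for which the following statements hold.*

*a) We have $0\le\theta_z\le\chi_z$ and $\sum_{t_z\le t}\theta_z=\max_{t_z\le t}\chi_z$ for every $t$. In particular, $\sum_z\theta_z=1$. Each $\theta_z$ is $(2/\rho_z)$-Lipschitz.*

*b) If $\theta_z(u)>0$ and $d(u,v)\le\rho_z$, then $z$ is active at $v$.*

*c) For every $v$,*
$$\mathbb E\sum_{z\text{ active at }v}\Big(1+(1+t_z)\,\mu\big(B(v,8\rho_z)\big)\Big)\le c_0 .$$

*Proof.* The sum in a) telescopes, and $\chi_u(u)=1$. Earlier arrivals have larger radii, so both terms in the definition of $\theta_z$ are $(1/\rho_z)$-Lipschitz.

In b), we have $d(v,z)\le\rho_z+3\rho_z$. If an earlier $y$ had $d(v,y)\le\rho_y$, then $d(u,y)\le2\rho_y$. This would force $\chi_y(u)=1$ and $\theta_z(u)=0$.

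For c), let $h(t)=\mu(B(v,\rho(t)))$ and $H(t)=\int_0^th(s)\,ds$. Fix $t$. For each $y$, the set $\{s\in[0,t):d(v,y)\le\rho(s)\}$ is empty or is an interval starting at 0. Its length $\ell_y$ satisfies $\sum_y\mu_y\ell_y=H(t)$, and $t_y$ avoids it with probability $(1-\mu_y\ell_y)_+\le e^{-\mu_y\ell_y}$.

Condition on $t_z=t\le1/\mu_z$. Then $\mu_z\ell_z\le1$, so $z$ is active at $v$ with probability at most $e^{1-H(t)}$. This probability is zero unless $d(v,z)\le4\rho(t)$. The density of $t_z$ is at most $\mu_z$. With $\tilde h(t)=\mu(B(v,8\rho(t)))$, the expectation in c) is therefore at most

$$\int_0^\infty\tilde h(t)\big(1+(1+t)\tilde h(t)\big)e^{1-H(t)}\,dt .$$

The range $t\le63$ contributes at most $63\cdot65\,e$. On the remaining range, substitute $1+t=64(1+s)$, so that $\tilde h(t)=h(s)$ and $H(t)\ge H(s)$. Since $h\le1$ is nonincreasing, $(1+s)h(s)\le1+H(s)$. This range thus contributes at most

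$$64\cdot65\,e\int_0^\infty h(s)\big(1+H(s)\big)e^{-H(s)}\,ds\le64\cdot65\,e\int_0^\infty(1+x)e^{-x}\,dx=128\cdot65\,e .\qquad\square$$

The third lemma provides weights that can be chosen before one knows which function they will have to control.

**LEMMA 3.** *There is an absolute constant $c_1$ with the following property. Every graph $\mathcal H$, with nonempty node set $U$, has weights $p\in\mathcal Q(\mathcal H)$ such that each $\phi\in\mathbb R^U$ can be written as $\phi=\psi+\eta$ with*

$$\mathcal D^*_{\mathcal H}(\psi)+\frac{\|\eta\|_2^2}{|U|}\le c_1\mathcal D_p(\phi). \tag{3.3}$$

*Proof.* Let $J(\phi)$ be the minimum of the left side of (3.3) over all decompositions of $\phi$. It is homogeneous of degree two. We first show that every finite family $\phi_1,\dots,\phi_m$ satisfies

$$\sum_jJ(\phi_j)\le c_1\max_{q\in\mathcal Q(\mathcal H)}\sum_j\mathcal D_q(\phi_j). \tag{3.4}$$

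By homogeneity, it suffices to bound the left side by $c_1$ whenever the maximum is less than 1.

Put $\Phi=(\phi_1,\dots,\phi_m):U\to\mathbb R^m$ and $d(u,v)=\|\Phi(u)-\Phi(v)\|_2$. The maximum in (3.4) is a linear program. Its dual provides nonnegative node weights of total less than 1, whose sum over the ends of each edge $uv$ is at least $d(u,v)^2$. Increasing them, we obtain a positive probability vector $\mu$ with

$$d(u,v)^2\le\mu_u+\mu_v\quad\text{for every edge }uv .$$

Apply Lemma 2 to $d$, $\mu$, and $L=2$. For every outcome, $\rho_v^2\ge4/(1+1/\mu_v)\ge2\mu_v$. Define $\Psi=(\psi_1,\dots,\psi_m)$ by

$$\Psi(v)=\mathbb E\sum_z\theta_z(v)\Phi(z).$$

Only points with $d(v,z)\le3L=6$ contribute. Hence $\|\Psi(v)-\Phi(v)\|_2\le6$, and $\sum_j\|\phi_j-\psi_j\|_2^2\le36|U|$.

Consider an edge $uv$ with $\mu_u\le\mu_v$. Then $d(u,v)\le\sqrt{2\mu_v}\le\rho_v$, so $\chi_v(u)=\chi_v(v)=1$. If $\theta_z$ is nonzero at $u$ or at $v$, it follows that $t_z\le t_v$, and so $\rho_z\ge d(u,v)$. By Lemma 2b), $z$ is then active at $v$. Lemma 2a) now gives

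$$|\psi_j(u)-\psi_j(v)|=\Big|\mathbb E\sum_z\big(\theta_z(u)-\theta_z(v)\big)\big(\phi_j(z)-\phi_j(v)\big)\Big|\le\sqrt{2\mu_v}\;b_j(v),$$

where

$$b_j(v)=\mathbb E\sum_{z\text{ active at }v}\frac{2|\phi_j(z)-\phi_j(v)|}{\rho_z}.$$

The bound does not involve $u$. Charging each edge to an endpoint with the larger value of $\mu$, we obtain $\mathcal D^*_{\mathcal H}(\psi_j)\le2\sum_v\mu_vb_j(v)^2$. By Minkowski's inequality and Lemma 2c),

$$\Big(\sum_jb_j(v)^2\Big)^{1/2}\le\mathbb E\sum_{z\text{ active at }v}\frac{2d(z,v)}{\rho_z}\le8c_0 .$$

This proves (3.4) with $c_1=128c_0^2+36$.

Now apply (3.4) to the functions $\sqrt{\lambda_j}\,\phi_j$, where $\lambda$ ranges over probability vectors. This gives

$$\min_\lambda\max_q\sum_j\lambda_j\big(c_1\mathcal D_q(\phi_j)-J(\phi_j)\big)\ge0 .$$

By the minimax theorem, a single $q$ satisfies $J(\phi_j)\le c_1\mathcal D_q(\phi_j)$ for all $j$. The closed subsets $\{q:J(\phi)\le c_1\mathcal D_q(\phi)\}$ of the compact set $\mathcal Q(\mathcal H)$ therefore have the finite intersection property. Any common point serves as $p$. $\square$

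*Remark:* Take $\mathcal H=\mathcal G$ and pair $\phi=\psi+\eta$ with a vector orthogonal to $\mathbf 1$. The Cauchy–Schwarz inequality shows that a single symmetric chain $P$ satisfies $\Gamma(P)\preceq c_1(\Gamma(Q)+NI)$ for *all* symmetric chains $Q$ on $\mathcal G$. Thus all eigenvalues of $I-P$ can be maximized at once, up to a constant factor, once they are truncated at $1/N$.

### 3.2. The Loss at Every Radius

We can now prove (1.4).

**THEOREM 1.** *There is an absolute constant $c$ such that the following holds for all integers $N\ge3$, $2\le\Delta\le N-1$, and $r\ge1$. Let $\Lambda=\min\{\Delta,1+N/r^2\}$.*

*a) There is a rule of radius $r$, depending only on $N$ and $r$, that gives every connected $N$-node graph $\mathcal G$ of maximum degree at most $\Delta$ a symmetric aperiodic chain $P$ with*
$$F(P)\le c\,\Lambda\,F^*(\mathcal G)\quad\text{for all }F\in\{K,\beta,t_{\rm hit},t_{\rm rel}\}.$$

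*b) For every rule of radius $r$, whether or not its chains are symmetric, there is a connected $N$-node graph $\mathcal G$ of maximum degree at most $\Delta$ on which its chain $P$ has*
$$F(P)\ge c^{-1}\Lambda\,F^*(\mathcal G)\quad\text{for all }F\in\{K,\beta,t_{\rm hit},t_{\rm rel}\}.$$

*Proof.* By Lemma 1, it is enough to treat $K$ and $t_{\rm rel}$.

**Part a).** By (2.2), we need weights $p$ with $S_a(p)\lesssim\Lambda S_a^*$ for $a\in\{2,\infty\}$. Any weights with $p\ge p^M/4$ satisfy $p\ge q/(4\Delta)$ for all $q\in\mathcal Q(\mathcal G)$, and so

$$S_a(p)\le4\Delta S_a^*. \tag{3.5}$$

If $r<20$, then $\Delta\le400N/r^2$, and $p=p^M/4$ suffices. From now on let $r\ge20$, and put $L=r/10$ and $\kappa=1+N/L^2$. We shall construct $p\ge p^M/4$ with $S_a(p)\lesssim\kappa S_a^*$.

*Patches.* Apply Lemma 2 to the graph distance on $\mathcal V$, the uniform vector $\mu$, and this $L$. Let $Z$ be the random set of nodes $z$ with $\rho_z\ge1$ and $\theta_z\not\equiv0$. For $z\in Z$, let $I_z=\{u:\theta_z(u)>0\}$. Let $U_z$ consist of $I_z$ and all its neighbors, and let $\mathcal G_z$ be the subgraph induced by $U_z$. Put $\kappa_z=1+|U_z|/\rho_z^2$.

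If $v\in U_z$, then $z$ is active at $v$ by Lemma 2b). Moreover, $U_z\subseteq B(z,4\rho_z)\subseteq B(v,8\rho_z)$, which gives

$$\frac{|U_z|}{\rho_z^2}\le\frac N{L^2}(1+t_z)\,\mu\big(B(v,8\rho_z)\big).$$

Lemma 2c) therefore yields, for every node $v$,

$$\mathbb E\sum_{z\in Z:\,v\in U_z}1\le c_0,\qquad\mathbb E\sum_{z\in Z:\,v\in U_z}\kappa_z\le c_0\kappa . \tag{3.6}$$

*The rule.* Each patch receives three sets of weights in $\mathcal Q(\mathcal G_z)$. The first, $p^{z,0}$, is given by Lemma 3. For $a\in\{2,\infty\}$, the weights $p^{z,a}$ are chosen to minimize the constant $S$ in

$$[\zeta]_a^2\le S\,\mathcal D_{p^{z,a}}(\zeta)\quad\text{for all }\zeta\in\mathbb R^{\mathcal V}\text{ vanishing outside }I_z . \tag{3.7}$$

Every edge meeting $I_z$ lies in $\mathcal G_z$. Restricting weights on $\mathcal G$ to $\mathcal G_z$ thus shows that the minimum, which is attained by compactness, is at most $S_a^*$.

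All three selection problems involve only $\mathcal G_z$, $I_z$, and $N$. We fix the selections once and for all as functions of these data. Let $p^z$ be the average of the three, extended by zero, and define

$$p=\frac14\,p^M+\frac1{2c_0\kappa}\,\mathbb E\sum_{z\in Z}\kappa_z\,p^z . \tag{3.8}$$

These weights are deterministic. They are positive on every edge and, by (3.6), sum to at most $3/4$ at each node. Hence they define a symmetric, irreducible, aperiodic chain.

To check locality, note that only patches with $z\in B(v,4L)$ affect the edges at $v$. For such $z$, the function $\theta_z$ vanishes outside $B(v,7L)$. Its value at a node $u$ of that ball is determined by the arrival times of, and the distances from $u$ to, the nodes of $B(u,3L)$. The law of the arrival times depends only on $N$. So row $v$ is determined by the adjacency lists in $B(v,10L)=B(v,r)$.

*Decomposition.* Fix $\phi\in\mathbb R^{\mathcal V}$. On each $U_z$, write $\phi=\psi_z+\eta_z$ as in Lemma 3, and put

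$$A_z=\mathcal D^*_{\mathcal G_z}(\psi_z)+\frac{\|\eta_z\|_2^2}{\rho_z^2}+\mathcal D_{p^z}(\phi).$$

By (3.3), $A_z\le(3c_1+1)\kappa_z\mathcal D_{p^z}(\phi)$. Hence (3.8) gives

$$\mathbb E\sum_{z\in Z}A_z\lesssim\kappa\,\mathcal D_p(\phi). \tag{3.9}$$

Let $\zeta_z=\theta_z\eta_z$, extended by zero, and set

$$\eta=\mathbb E\sum_{z\in Z}\zeta_z,\qquad\psi=\phi-\eta .$$

We bound $[\psi]_a$ and $[\eta]_a$ separately. Both bounds use the identity

$$\zeta_z(u)-\zeta_z(v)=\theta_z(u)\big(\eta_z(u)-\eta_z(v)\big)+\big(\theta_z(u)-\theta_z(v)\big)\eta_z(v),\qquad u,v\in U_z . \tag{3.10}$$

*The bound on $\psi$.* For an edge $uv$, let $Z_{uv}=\{z\in Z:u,v\in U_z\}$. Every other $z\in Z$ has $\theta_z(u)=\theta_z(v)=0$. With $\omega(u)=1-\mathbb E\sum_{z\in Z}\theta_z(u)\in[0,1]$, identity (3.10) gives

$$\begin{aligned}\psi(u)-\psi(v)={}&\omega(u)\big(\phi(u)-\phi(v)\big)\\&+\mathbb E\sum_{z\in Z_{uv}}\Big(\theta_z(u)\big(\psi_z(u)-\psi_z(v)\big)-\big(\theta_z(u)-\theta_z(v)\big)\eta_z(v)\Big).\end{aligned}$$

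The condition $\rho_z\ge1$ means $t_z\le L^2-1$. By Lemma 2a), $\sum_{z\in Z}\theta_z(u)=1$ as soon as some node of $B(u,2)$ arrives by that time. This ball has at least $\max\{d_u,d_v\}=1/p^M_{uv}$ nodes. Since $L\ge2$,

$$\omega(u)\le\exp\Big(-\frac{L^2-1}{Np^M_{uv}}\Big)\le\frac{Np^M_{uv}}{L^2-1}\le8\kappa\,p_{uv}.$$

By (3.6), $\mathbb E|Z_{uv}|\le c_0$. The Cauchy–Schwarz inequality, the Lipschitz bound on $\theta_z$, and $\omega^2\le\omega$ now give

$$\big(\psi(u)-\psi(v)\big)^2\lesssim\kappa\,p_{uv}\big(\phi(u)-\phi(v)\big)^2+\mathbb E\sum_{z\in Z_{uv}}\Big(\big(\psi_z(u)-\psi_z(v)\big)^2+\frac{\eta_z(v)^2}{\rho_z^2}\Big).$$

Take any $q\in\mathcal Q(\mathcal G)$, multiply by $q_{uv}$, and sum over the edges. Since the weights at each node sum to at most 1, (3.9) yields $\mathcal D_q(\psi)\lesssim\kappa\mathcal D_p(\phi)$. As $q$ is arbitrary,

$$[\psi]_a^2\lesssim\kappa S_a^*\,\mathcal D_p(\phi). \tag{3.11}$$

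*The bound on $\eta$.* From (3.10) and $\eta_z=\phi-\psi_z$, we get

$$\mathcal D_{p^{z,a}}(\zeta_z)\le2\mathcal D_{p^{z,a}}(\eta_z)+\frac{8\|\eta_z\|_2^2}{\rho_z^2}\lesssim A_z .$$

The function $\zeta_z$ vanishes outside $I_z$, so (3.7) gives $[\zeta_z]_a^2\lesssim S_a^*A_z$.

Write $\eta=\eta'+\eta''$, where $\eta'$ collects the terms with $|U_z|>N/2$. Summing the first inequality of (3.6) over $v$ shows that the expected number of these terms is at most $2c_0$. By the triangle and Cauchy–Schwarz inequalities,

$$[\eta']_a^2\le2c_0\,\mathbb E\sum_{z\in Z}[\zeta_z]_a^2 .$$

Each of the remaining $\zeta_z$ vanishes on at least half of the nodes. Its mean therefore satisfies $\|\bar\zeta_z\mathbf 1\|_a\le\sqrt2\,[\zeta_z]_a$, and so $\|\zeta_z\|_a\le3[\zeta_z]_a$. By (3.6) and the Cauchy–Schwarz inequality, $\eta''(v)^2\le c_0\mathbb E\sum\zeta_z(v)^2$, where the sum is over these remaining terms. Summing over $v$ if $a=2$, or maximizing over $v$ if $a=\infty$, we obtain

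$$[\eta'']_a^2\le4\|\eta''\|_a^2\le36c_0\,\mathbb E\sum_{z\in Z}[\zeta_z]_a^2 .$$

By (3.9), it follows that $[\eta]_a^2\lesssim\kappa S_a^*\mathcal D_p(\phi)$. Together with (3.11), this proves $S_a(p)\lesssim\kappa S_a^*$. Since $\kappa\le100(1+N/r^2)$ and (3.5) also holds, part a) is proved.

**Part b).** We use expanders of every size: there are absolute constants $d_0\geq2$ and $\lambda_0>0$ such that, for each $s\ge2$, some graph $X_s$ on $s$ nodes has maximum degree at most $d_0$ and second smallest Laplacian eigenvalue at least $\lambda_0$. For large $s$ see [2], and for the finitely many other values take a path.

Put $\ell=r+1$ and $m=\min\{\Delta,\lfloor N/(8\ell^2)\rfloor\}$, so that $\Lambda\le33(m+1)$. If $m<d_0+2$, then $\Lambda\lesssim1$. In that case the path on $N$ nodes proves the claim, because every doubly stochastic matrix on a path is symmetric. Assume from now on that $m\ge d_0+2$.

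*The graphs.* An *arm* consists of $\ell$ copies of $X_\ell$, called layers, with a perfect matching between consecutive layers. Take $m$ arms, and join a hub node to one node in the first layer of each. Add an expander $X'$ on $\lceil N/4\rceil$ nodes, and an expander $X''$ on all remaining nodes, of which there are at least $N/2$.

Mark one node in the last layer of each arm. For $j=1,\dots,m$, form $\mathcal G^j$ by joining the marked node of arm $j$ to a node of $X'$, and the other marked nodes to distinct nodes of $X''$. The hub has degree $m\le\Delta$, and all other degrees are at most $d_0+2\le\Delta$.

The last layers lie at distance greater than $r$ from the hub. The rule must therefore give the hub the same row in all the graphs $\mathcal G^j$. Choose $j$ such that this row enters arm $j$ with probability $\delta\le1/m$, and let $P$ be the chain on $\mathcal G^j$.

*The local chain.* Let $W$ be the union of arm $j$ and $X'$, so that $N/4\le|W|\le N/2$. The only edge leaving $W$ goes to the hub. An excursion from the hub meets $W$ with probability $\delta$ and, by (2.1), spends an expected $|W|$ steps there. The Cauchy–Schwarz inequality gives

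$$K(P)\ge|W|^2/\delta\ge N^2m/16 .$$

For the indicator $\phi$ of $W$, double stochasticity gives $\phi^T(I-P)\phi=\delta$, while $[\phi]_2^2\ge3N/16$. Hence $t_{\rm rel}(P)\ge3Nm/16$.

*A better chain.* Keep only two edges at the hub, one of them leading to arm $j$. Give these two edges, and all edges not at the hub, the weight $q_{uv}=1/(d_0+3)$.

Fix $\phi$. In each copy of an expander, every value of $\phi$ is within $O(\mathcal D_q(\phi)^{1/2})$ of the mean over that copy. The squared difference between the means of two consecutive layers is at most $1/\ell$ times the sum of the squared differences along their matching. An arm has fewer than $\ell$ matchings, so by the Cauchy–Schwarz inequality any two of its layer means also differ by $O(\mathcal D_q(\phi)^{1/2})$.

Thus $\phi$ varies by $O(\mathcal D_q(\phi)^{1/2})$ on each arm, on $X'$, and on $X''$. Every node can be reached from the hub through at most three of these pieces and three connecting edges of positive weight. It follows that $S_\infty(q)\lesssim1$ and $S_2(q)\le NS_\infty(q)\lesssim N$.

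By (2.2), $K^*(\mathcal G^j)\lesssim N^2$ and $t^*_{\rm rel}(\mathcal G^j)\lesssim N$. Both ratios are therefore at least a constant times $m$, and $\Lambda\lesssim m$. $\square$

*Remark:* The radius matters only while the chain is being set up. Once the weights (3.8) are known, MISM runs exactly as in (1.2), passing the iterate between neighbors.

## 4. Comparison with Existing Constructions

Table 4.1 places the Metropolis rule among all local rules. Its entry follows from the argument for (3.5) and from Theorem 1b) with $r=1$. Since the iteration bound of [11] is proportional to $K$, the same factors apply to that bound.

**TABLE 4.1.** *Order of the worst-case ratio $K(P)/K^*(\mathcal G)$ over connected graphs with $N$ nodes and maximum degree at most $\Delta$.*

| Construction | Radius | Ratio |
|---|---|---|
| Metropolis rule | $1$ | $\Delta$ |
| Best rule | $1\le r\le\sqrt{N/\Delta}$ | $\Delta$ |
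| Best rule | $\sqrt{N/\Delta}\le r\le\sqrt N$ | $N/r^2$ |
| Best rule | $r\ge\sqrt N$ | $1$ |

The familiar bad example for degree-based chains is a dumbbell, in which two cliques are joined by a short path [17]. That bottleneck can be recognized from a few hops away. In the graphs $\mathcal G^j$, the bottleneck is indistinguishable from $m-1$ other edges within the whole radius of view, which is why the bound applies to every rule.

**Equal subgradient bounds.** When all $C_v$ equal $C$, as in [11], the constant $K$ can overestimate the error. For that class, part a) compares guarantees, and we do not claim that it compares actual errors. Part b), however, remains true if $\beta$ is defined with equal bounds.

To see this, it suffices to consider the graph $\mathcal G^j$ above. Take $n=\alpha=C=1$ and $\mathcal X=[0,\infty)$, with $f_v(x)=-x/2$ for $v\in W$ and $f_v(x)=x$ otherwise. Then $f(x)\ge Nx/4$ and $f^*=0$. The iterate is at least $Y/2$, where $Y$ is the number of consecutive steps just spent in $W$. In the two-sided stationary chain, a given step leaves $W$ with probability $\delta/N$, so a union bound gives

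$$\mathbb EY\ge\sum_{t\ge0}\Big(\frac{|W|-t\delta}{N}\Big)_+\ge\frac{|W|^2}{2N\delta}\ge\frac{Nm}{32}.$$

The same bound holds conditionally on $w_0=i$ for some node $i$. Under that conditioning, the past consists of independent excursions from $i$. By monotone convergence, the method started at $i$ has $\liminf_k\mathbb Ef(\bar x_k)\ge N^2m/256$. By Lemma 1, the better chain has long-run average error $O(N^2)$ on every problem with $\alpha=C=1$.

**The symmetric benchmark.** Against arbitrary chains, a loss of order $N$ persists almost until the nodes see the entire graph. Consider the cycle and a rule of radius $r\le N/2-2$. The two ends of an edge $uv$ cannot tell whether the opposite edge has been deleted. On the resulting path every chain is symmetric, so the rule must set $P_{uv}=P_{vu}$ on the cycle too.

Testing (2.2) with the distance from a fixed node then gives $K(P)\gtrsim N^3$. The cyclic order of [15], by contrast, has $K=N^2$. The restriction to a symmetric benchmark in Theorem 1a) therefore cannot be dropped.

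## 5. Conclusions

When the nodes know $N$ and see up to distance $r$, the unavoidable worst-case loss in $K$ against the best symmetric chain has order $\min\{\Delta,1+N/r^2\}$. One rule attains this order simultaneously for $K$, the maximum hitting time, the relaxation time, and the error constant $\beta$ of MISM under Assumption 1.

The constants in our proof are large, and the weights of Lemma 3 come from a minimax argument. Whether the same order can be attained with short messages and polynomial-time local computation remains open.

## REFERENCES

[1] D. ALDOUS AND J. A. FILL, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002, recompiled 2014.

[2] N. ALON, *Explicit expanders of every degree and size*, Combinatorica, 41 (2021), pp. 447–463.

[3] S. BOYD, P. DIACONIS, AND L. XIAO, *Fastest mixing Markov chain on a graph*, SIAM Review, 46 (2004), pp. 667–689.

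[4] S. BOYD, A. GHOSH, B. PRABHAKAR, AND D. SHAH, *Randomized gossip algorithms*, IEEE Trans. Inform. Theory, 52 (2006), pp. 2508–2530.

[5] G. CALINESCU, H. KARLOFF, AND Y. RABANI, *Approximation algorithms for the 0-extension problem*, SIAM J. Comput., 34 (2005), pp. 358–372.

[6] R. DAVID AND U. FEIGE, *Random walks with the minimum degree local rule have $O(n^2)$ cover time*, arXiv:1604.08326, 2016.

[7] J. C. DUCHI, A. AGARWAL, M. JOHANSSON, AND M. I. JORDAN, *Ergodic mirror descent*, SIAM J. Optim., 22 (2012), pp. 1549–1578.

[8] M. EVEN, *Stochastic gradient descent under Markovian sampling schemes*, in Proceedings of ICML, 2023.

[9] L. GUTH, *Volumes of balls in large Riemannian manifolds*, Ann. of Math., 173 (2011), pp. 51–76.

[10] S. IKEDA, I. KUBO, AND M. YAMASHITA, *The hitting and cover times of random walks on finite graphs using local degree information*, Theoret. Comput. Sci., 410 (2009), pp. 94–100.

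[11] B. JOHANSSON, M. RABI, AND M. JOHANSSON, *A randomized incremental subgradient method for distributed optimization in networked systems*, SIAM J. Optim., 20 (2009), pp. 1157–1170.

[12] F. KUHN, T. MOSCIBRODA, AND R. WATTENHOFER, *The price of being near-sighted*, in Proceedings of ACM-SIAM SODA, 2006.

[13] J. R. LEE AND A. NAOR, *Extending Lipschitz functions via random metric partitions*, Invent. Math., 160 (2005), pp. 59–95.

[14] D. A. LEVIN AND Y. PERES, *Markov Chains and Mixing Times*, 2nd ed., American Mathematical Society, 2017.

[15] A. NEDIĆ AND D. P. BERTSEKAS, *Incremental subgradient methods for nondifferentiable optimization*, SIAM J. Optim., 12 (2001), pp. 109–138.

[16] Y. NONAKA, H. ONO, K. SADAKANE, AND M. YAMASHITA, *The hitting and cover times of Metropolis walks*, Theoret. Comput. Sci., 411 (2010), pp. 1889–1894.

[17] S. OLESKER-TAYLOR AND L. ZANETTI, *Geometric bounds on the fastest mixing Markov chain*, arXiv:2111.05816, 2021.

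[18] S. S. RAM, A. NEDIĆ, AND V. V. VEERAVALLI, *Incremental stochastic subgradient algorithms for convex optimization*, SIAM J. Optim., 20 (2009), pp. 691–717.

[19] S. ROCH, *Bounding fastest mixing*, Electron. Commun. Probab., 10 (2005), pp. 282–296.
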